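# A short proof of consistency for the nonparametric estimator of the chord length distribution

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Hansen and van Zwet estimate the chord length distribution of a stationary random set by solving self-consistency equations. We give a short, elementary proof of their theorem that the estimator is uniformly strongly consistent. As in their work, the images are independent and identically distributed, and each supplies a fixed number of possibly dependent observations with the censored chord length law. The length distribution on $(0,\infty)$ is arbitrary. The equations have several solutions, and all of them are consistent away from the window length. The full conclusion holds precisely when the mass placed below the window length, but off the uncensored observations, tends to zero. In particular it holds for the sieved estimator that Hansen and van Zwet compute.

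*Mathematics Subject Classification:* 62M30, 62G20.

*Keywords and Phrases:* chord length distribution, censoring, self-consistency equations, strong consistency.

## 1 Introduction

Suppose that a stationary random closed set $\Xi\subset\mathbb R^2$ is seen through a rectangular window of width $\tau$. A horizontal chord is uncensored, singly censored or doubly censored according as zero, one or two of its endpoints are hidden. Hansen and van Zwet (2000) estimate the chord length distribution from observations of all three kinds. Their Proposition 1 asserts almost sure convergence, uniformly on $[0,\tau)$ and at two extra states $\dagger$ and $\ddagger$ which account for the longer chords. Our references to their formulas and arguments are to the report version of the paper.

The problem is close to the line segment problem of Laslett (1982), for which consistency was studied by Gill (1994), Wijers (1995) and van Zwet (1999, 2004). Soon and Woodroofe (1996) treat renewal processes observed in a window. The estimating equation has the same form as in the multiplicative censoring model of Vardi (1989).

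Hansen and van Zwet sketch a proof by the comparison method of Gill and Wijers. They join the estimator to a simpler consistent one by a differentiable submodel. The score equation then bounds a Hellinger distance between laws of the data, and identifiability is invoked to return to the length distribution. Two steps are delicate. The first is the convergence of a likelihood ratio term near $\tau$, which is only indicated. The second is the final inversion, for which identifiability is not enough: moving mass from $\dagger$ to a point just below $\tau$ hardly changes the law of the data.

We keep their comparison estimator, and our first calculation is an elementary relative of their score equation (4.14). However, we expand a square which compares the two *length distributions* directly, so nothing has to be inverted. The troublesome term needs only a lower bound, which we get by adding a constant to its denominator. No differentiable submodels, Hellinger distances, compactness arguments or identifiability results are used. A Borel–Cantelli argument then takes care of $\dagger$.

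Two points of interpretation matter. First, the equations do not have a unique solution. We treat all solutions and determine exactly which sequences of them are consistent; the sieved estimator of Hansen and van Zwet is among these. Second, we adopt their premise that each observation has the censored chord length law, and this requires some care in sampling.

Section 2 derives the law of the data and section 3 describes the estimator. Section 4 contains the theorem and its proof. In section 5 we show that solutions exist and that neither point of interpretation can be ignored.

## 2 The distribution of the observed chords

Rescale so that $\tau=1$ and the window is $B=[0,1]^2$. For a finite measure $M$ on $(0,1]$ we write $|M|$ for its total mass, $M(a,b]$ for $M((a,b])$, and
$$g_M(y)=\int_{[y,1]}\frac{M(\mathrm dx)}{x}.$$
The function $g_M$ is nonincreasing, and by Fubini's theorem
$$\int x\,M(\mathrm dx)=\int_0^1 2y\,g_M(y)\,\mathrm dy. \tag{2.1}$$

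Let $\rho=P(0\in\Xi)>0$. The chord length distribution $L^*$, a distribution on $(0,\infty)$, is the law of the length of the horizontal chord through the origin, given that $0\in\Xi$. The masses of $\dagger$ and $\ddagger$ are by definition
$$G=\int_{[1,\infty)}\frac1x\,L^*(\mathrm dx),\qquad H=\int_{[1,\infty)}\frac{x-1}{x}\,L^*(\mathrm dx).$$
We *identify $\dagger$ with the point* $1$. Thus let $L$ be the measure on $(0,1]$ which equals $L^*$ on $(0,1)$ and has $L\{1\}=G$. Then $|L|=1-H$. Put $g=g_L$.

Take a uniform point of $B$, conditioned to lie in $\Xi$. Let $Y$ be the visible length of its chord and $\Delta$ the number of hidden endpoints. For $0<y<1$,
$$\begin{aligned}
U(\mathrm dy)&:=P(Y\in \mathrm dy,\ \Delta=0)=(1-y)\,L(\mathrm dy),\\
V(\mathrm dy)&:=P(Y\in \mathrm dy,\ \Delta=1)=2y\,g(y)\,\mathrm dy,
\end{aligned}\tag{2.2}$$
and $(Y,\Delta)=(1,2)$ with the remaining probability, which by (2.1) is $H$.

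To see this, consider the chords $[u,u+x]$ on a horizontal line. By stationarity their intensity measure has the form $\mathrm du\,\nu(\mathrm dx)$. Counting those that cover a given point gives $x\,\nu(\mathrm dx)=\rho L^*(\mathrm dx)$. The expected numbers of uncensored and singly censored chords with visible length in $\mathrm dy$ are $(1-y)\nu(\mathrm dy)$ and $2\nu[y,\infty)\,\mathrm dy$. Each of them contains a uniform point of $[0,1]$ with probability $y$. Multiplying by $y/\rho$ gives (2.2).

From here on $L$ may be any measure on $(0,1]$ with $|L|\le1$, and we put $G=L\{1\}$ and $H=1-|L|$. Fix an integer $m\geq1$. We use only the following premise of Hansen and van Zwet.

**(A)** *The vectors $\big((Y_{ij},\Delta_{ij})\big)_{j=1}^m$, $i=1,2,\dots$, are independent and identically distributed, and every pair $(Y_{ij},\Delta_{ij})$ has the law (2.2).*

The dependence among the $m$ observations from one image is arbitrary.

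## 3 The self-consistency equations

Let $U_n$ and $V_n$ be the empirical versions of $U$ and $V$, based on the $nm$ observations from the first $n$ images. Let $\hat H_n$ be the fraction of doubly censored observations, and let $S_n\subset(0,1)$ be the set of uncensored lengths.

By a *solution* we mean a measure $\hat L_n$ on $(0,1]$ of mass $|U_n|+|V_n|=1-\hat H_n$, such that $\hat g_n=g_{\hat L_n}$ is positive at the singly censored lengths and
$$\big(1-b_n(x)\big)\hat L_n(\mathrm dx)=U_n(\mathrm dx)\quad\text{on }(0,1),\qquad b_n(x)=\frac1x\int_{(0,x]}\frac{\mathrm dV_n}{\hat g_n}. \tag{3.1}$$
These are equations (4.12)–(4.13) of Hansen and van Zwet. The estimated masses of $\dagger$ and $\ddagger$ are $\hat G_n=\hat L_n\{1\}$ and $\hat H_n$.

A solution is *sieved* if it is carried by $S_n\cup\{1\}$. This is the version that Hansen and van Zwet compute: they start the EM algorithm with mass on the uncensored lengths, $\dagger$ and $\ddagger$ only, and the algorithm never enlarges the support.

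We record two simple facts. By Fubini's theorem, for every finite measure $M$ on $(0,1]$,
$$\int b_n\,\mathrm dM=\int\frac{g_M}{\hat g_n}\,\mathrm dV_n. \tag{3.2}$$
Moreover,
$$\big(1-b_n(1)\big)\hat G_n=0\qquad\text{and}\qquad b_n(1)\le1. \tag{3.3}$$
Indeed, (3.2) gives $\int(1-b_n)\,\mathrm d\hat L_n=|\hat L_n|-|V_n|=|U_n|$. By (3.1) the interval $(0,1)$ already contributes $|U_n|$, which proves the equality in (3.3). The inequality is trivial if $V_n=0$. Otherwise $\hat L_n$ has mass at or beyond the largest singly censored length. Since $b_n\le1$ holds $\hat L_n$-almost everywhere, some $x$ in that range has $b_n(x)\le1$. Then $b_n(1)=x\,b_n(x)\le1$.

## 4 Consistency of the estimator

Define the error over all the sets considered by Hansen and van Zwet,
$$d_n=\max\Big\{\sup_{x<1}\big|\hat L_n(0,x]-L(0,x]\big|,\ |\hat G_n-G|,\ |\hat H_n-H|\Big\},$$
and the mass outside the sieve, $s_n=\hat L_n\big((0,1)\setminus S_n\big)$.

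**Proposition 1.** *Assume* (A). *With probability one, every sequence of solutions satisfies*

1. *$\sup_{x\le\sigma}|\hat L_n(0,x]-L(0,x]|\to0$ for every $\sigma<1$;*
2. *$d_n-s_n\to0$.*

*In particular, sieved solutions converge almost surely, uniformly over the sets $[0,x]$ $(x<1)$, $\{\dagger\}$ and $\{\ddagger\}$.*

We compare $\hat L_n$ with the measure $\tilde L_n$ given by
$$\tilde L_n(\mathrm dx)=\frac{U_n(\mathrm dx)}{1-x}\quad\text{on }(0,1),\qquad \tilde L_n\{1\}=G.$$
Both $\tilde L_n$ and $V_n$ are averages of $n$ i.i.d. random measures, with finite means $L$ and $V$. The strong law and the monotonicity argument of the Glivenko–Cantelli theorem therefore give, almost surely,
$$\sup_{x\le1}|\tilde L_n(0,x]-L(0,x]|\to0,\qquad \sup_{x\le1}|V_n(0,x]-V(0,x]|\to0,\qquad \hat H_n\to H. \tag{4.1}$$
We work on this event. By partial integration, integrals against $\tilde L_n-L$ or $V_n-V$ tend to zero uniformly over functions with a common bound on supremum and variation. In particular $\tilde g_n:=g_{\tilde L_n}\to g$ uniformly on $[\eta,1]$, for each $\eta>0$.

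Equation (3.1) says that on $(0,1)$
$$\mathrm d\tilde L_n=r_n\,\mathrm d\hat L_n,\qquad r_n(x)=\frac{1-b_n(x)}{1-x}.$$
So our aim is to show that $r_n$ is close to one.

**Lemma 1.** *On the event (4.1), $D_n:=\int_{(0,1)}(1-x)(r_n-1)^2\,\mathrm d\hat L_n\to0$.*

**Proof** Since $(1-x)(r_n-1)=x-b_n$, we have
$$D_n=\int_{(0,1)}(x-b_n)\,\mathrm d(\tilde L_n-\hat L_n).$$
By (3.3), including the point $1$ in this integral adds $(1-b_n(1))G\geq0$. By (2.1) and (3.2), both $\int x\,\mathrm d\tilde L_n$ and $\int b_n\,\mathrm d\hat L_n=|V_n|$ tend to $|V|$. Applying the same two identities to the other two terms gives
$$D_n\le 2|V|-\int_0^1 2y\,\hat g_n\,\mathrm dy-\int\frac{\tilde g_n}{\hat g_n}\,\mathrm dV_n+o(1). \tag{4.2}$$

Fix $0<\eta<1$. On $[\eta,1]$ the functions $g$ and $1/(\hat g_n+\eta)$ are monotone with values in $[0,1/\eta]$. Their product therefore has supremum and variation bounded independently of $n$. Hence
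$$\int\frac{\tilde g_n}{\hat g_n}\,\mathrm dV_n\ \ge\ \int_{[\eta,1]}\frac{\tilde g_n}{\hat g_n+\eta}\,\mathrm dV_n=\int_\eta^1 2y\,\frac{g^2}{\hat g_n+\eta}\,\mathrm dy+o(1).$$
Insert this in (4.2) and use the inequality $a+g^2/(a+\eta)\ge2g-\eta$, valid for $a\ge0$. We obtain
$$\limsup_n D_n\le2|V|-\int_\eta^1 2y\,(2g-\eta)\,\mathrm dy\le 2V(0,\eta]+\eta.$$
Let $\eta\downarrow0$. □

By the Cauchy–Schwarz inequality, for every $\sigma<1$,
$$\int_{(0,\sigma]}\mathrm d|\tilde L_n-\hat L_n|=\int_{(0,\sigma]}|r_n-1|\,\mathrm d\hat L_n\le\Big(\frac{D_n}{1-\sigma}\Big)^{1/2}\to0. \tag{4.3}$$
Together with (4.1) this proves part 1.

For part 2 we must show that uncensored lengths near $1$ do not take over the mass of $\dagger$. The reason is that enough singly censored lengths lie beyond each of them.

**Lemma 2.** *Assume* (A) *and $G>0$. Almost surely, for all large $n$,*
$$V_n(x,1)\ge\tfrac23\,G\,(1-x^2)\qquad\text{for every }x\in S_n.$$

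**Proof** Let $Z_1,Z_2,\dots$ be i.i.d. in $[0,1]$ with mean $p$. By convexity,
$$Ee^{-Z_1/4}\le1-(1-e^{-1/4})p\le e^{-7p/32}.$$
So $\exp\{7kp/32-(Z_1+\dots+Z_k)/4\}$, $k\geq 0$, is a nonnegative supermartingale starting at $1$. Such a process ever reaches a level $c$ with probability at most $1/c$ (Ville, 1939). This gives the familiar maximal form of Chernoff's bound,
$$P\big(Z_1+\dots+Z_k<\tfrac34kp\ \text{ for some }k\ge l\big)\le e^{-lp/32}. \tag{4.4}$$

Now let $Z_k(x)=m^{-1}\#\{j:\Delta_{kj}=1,\ Y_{kj}>x\}$. Its mean is $p(x)=V(x,1)$, and $p(x)\ge G(1-x^2)$ because $g\ge G$. Call the pair $(i,j)$ *bad* if $\Delta_{ij}=0$ and
$$\sum_{k\le n,\ k\ne i}Z_k(Y_{ij})<\tfrac34(n-1)\,p(Y_{ij})\qquad\text{for some }n\ge i.$$
Condition on image $i$ and apply (4.4) to the other images, with $l=i-1$. The expected number of bad pairs is at most
$$m\int\sum_{l\ge0}e^{-lp(x)/32}\,U(\mathrm dx)\le m\int_{(0,1)}\Big(1+\frac{32}{p(x)}\Big)(1-x)\,L(\mathrm dx)\le m\Big(1+\frac{32}G\Big).$$
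So almost surely there are finitely many bad pairs. At their lengths, $V_n(x,1)\ge\frac23p(x)$ for all large $n$ by (4.1). At every other $x\in S_n$ we have $V_n(x,1)\ge\frac34(1-\frac1n)p(x)\ge\frac23p(x)$ as soon as $n\ge9$. □

**Proof of part 2** We claim that for all $\sigma$ sufficiently close to $1$,
$$\limsup_n\hat L_n\big(S_n\cap(\sigma,1)\big)\le4L(\sigma,1). \tag{4.5}$$
Part 1 and $|\hat L_n|\to|L|$ give $\hat L_n(\sigma,1]\to L(\sigma,1)+G$. This proves the claim if $G=0$.

Suppose $G>0$. On $(\sigma,1]$ we have $\hat g_n\le\hat L_n(\sigma,1]/\sigma$. By (3.3) and Lemma 2, for large $n$ and all $x\in S_n\cap(\sigma,1)$,
$$x\,r_n(x)=\frac1{1-x}\Big(x-b_n(1)+\int_{(x,1)}\frac{\mathrm dV_n}{\hat g_n}\Big)\ge-1+\frac{2\sigma(1+\sigma)\,G}{3\,\hat L_n(\sigma,1]}.$$
The right side tends to $1/3$ as first $n\to\infty$ and then $\sigma\uparrow1$. So for $\sigma$ near $1$ and $n$ large, $r_n\ge1/4$ on $S_n\cap(\sigma,1)$. This means that $\hat L_n\le4\tilde L_n$ on that set, and (4.5) follows from (4.1).

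Combining (4.1), (4.3) and (4.5),
$$\limsup_n\sum_{x\in S_n}\big|\hat L_n\{x\}-\tilde L_n\{x\}\big|\le5L(\sigma,1).$$
Letting $\sigma\uparrow1$ shows that the sum tends to zero. On $(0,1)$ the measure $\tilde L_n$ is carried by $S_n$, so (4.1) yields
$$\hat L_n(0,x]-L(0,x]=\hat L_n\big((0,x]\setminus S_n\big)+o(1),\qquad\text{uniformly in }x<1.$$
The first term on the right increases to $s_n$ as $x\uparrow1$. Hence the supremum in $d_n$ is $s_n+o(1)$. Since $|\hat L_n|\to|L|$, we also get $\hat G_n-G=-s_n+o(1)$. Finally $\hat H_n\to H$, so $d_n=s_n+o(1)$. □

## 5 The choice of solution and of sample points

The proof is complete, and this section only explains the form of the statement.

**Solutions exist, and not all are consistent.** Fix $t\in(0,1]$ larger than all uncensored and singly censored lengths. Over measures $M$ on the finite set $S_n\cup\{t\}$, maximize
$$\int\log M\{x\}\,U_n(\mathrm dx)+\int\log g_M\,\mathrm dV_n-|M|.$$
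This function is upper semicontinuous, is finite when all masses are positive, and tends to $-\infty$ as $|M|\to\infty$. So it has a maximizer $\hat L_n$. The maximizer charges every point of $S_n$ and has $\hat g_n>0$ at the singly censored lengths.

Differentiating with respect to the logarithm of each positive mass gives $(1-b_n(x))\hat L_n\{x\}=U_n\{x\}$. At all other points both sides vanish. Summing and using (3.2) gives $|\hat L_n|=|U_n|+|V_n|$, so $\hat L_n$ is a solution.

The choice $t=1$ gives a sieved solution. A choice $t<1$ is also possible for every $n$, and it gives $\hat G_n=0$. Thus, whenever $G>0$, consistency at $\dagger$ is false if "the solution" is read as "any solution".

**Sampling.** Hansen and van Zwet describe drawing $m$ uniform points from each $\Xi_i\cap B$, and take the resulting observations to have the law (2.2). This is not automatic, because an expected ratio of areas need not equal the ratio of the expected areas. For example, let $\Xi$ consist of vertical stripes of width $2$ with gaps of width $1$, shifted uniformly at random. Then $H=1/2$, but a uniform point of $\Xi\cap B$ is doubly censored with probability $1/3$. So $\hat H_n\to1/3$, and the premise (A) cannot be omitted.

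A scheme which always works is to draw $m$ uniform points from $B$ for each image and keep those that hit $\Xi_i$. To see this, record each miss as a doubly censored observation. The enlarged data satisfy (A) with $\rho L$ in place of $L$. Let $\rho_n$ be the fraction of hits. If $\hat L_n$ is a solution for the retained points, then $\rho_n\hat L_n$ is a solution for the enlarged data, because $b_n$ is unchanged. Since $\rho_n\to\rho>0$ almost surely, Proposition 1 holds for this scheme as well.
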